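\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\gip}{\tilde g_{ip}}
\newcommand{\gr}{\tilde g_{r}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A Short Proof of the Exponential Advantage of\\ Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heterogeneous network places conventional and quadratic neurons side by side. Liao \textit{et al.} showed that, with one hidden layer, such a network can approximate with polynomially many neurons a function for which either type alone needs exponentially many. Their proof rests on the Eldan--Shamir lower bound, and hence on Bessel asymptotics and a random superposition of thin shells. We give a short, self-contained proof for the same measure. The target is a clipped coordinate plus the imaginary part of a complex Gaussian. The first term defeats quadratic networks because it is odd. The second defeats conventional networks, whatever their weights, because its Fourier transform is exponentially small everywhere. The proof holds in every dimension $d$, has explicit constants, and lowers the size of the heterogeneous network from $O(d^{3.75})$ to $O(d)$.
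\end{abstract}

\noindent\textbf{\textit{Impact Statement}}---The separation theorem is the theoretical case for mixing neuron types in one model. With the proof below, all of it can be checked using Plancherel's theorem, the Fourier transform of a Gaussian, and the volume of a ball.

\section{Introduction}

\IEEEPARstart{A}{conventional} neuron applies its activation to an affine function of the input, and a quadratic neuron applies it to a quadratic function. Liao \textit{et al.}~\cite{liao} built autoencoders containing both types and supported the design with a theorem: some function on $\R^d$ is exponentially cheaper for a mixed hidden layer than for a homogeneous one.

Their function is the sum of an inner-product part and a radial part. They prove by a Fourier argument that the former is hard for quadratic networks. The hardness of the latter for conventional networks is quoted, through~\cite{fan}, from Eldan and Shamir~\cite{es}, and this is where most of the work lies. The radial function of~\cite{es} is a sum of order $d^2$ indicators of thin shells with random signs. Bessel function estimates and a chain of technical lemmas are needed to select the shells, to show that they carry enough mass, and to show that this mass stays at high frequencies after weighting. The indicators must then be smoothed.

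We use instead the explicit functions
\begin{equation}\label{eq:targets}
\gip(\x)=\max\{-1,\min\{1,2\pi x_1\}\},\qquad
\gr(\x)=e^{-\|\x\|^2/(10d)}\sin\bigl(2\pi\|\x\|^2\bigr),
\end{equation}
for which none of these steps is needed. Our contributions are as follows.
\begin{enumerate}
\item We derive the lower bound for conventional networks from one inequality for the complex Gaussian, with no restriction on the weights.
\item We derive the lower bound for quadratic networks from parity. It then holds at every width.
\item We obtain the main theorem of~\cite{liao} for its original measure, with uniform approximation by $O(d)$ neurons. No lemma or theorem of~\cite{liao,fan,es} is used.
\end{enumerate}

\section{Related Works}

\textbf{Fourier lower bounds.} The closest earlier work is~\cite{es}. From it we take the measure and the observation that a weighted conventional network has its spectrum in a union of tubes, which we reprove as Lemma~\ref{lem:ridge}. Venturi \textit{et al.}~\cite{venturi} adapted this method to a non-radial oscillating target. They bound its Fourier transform pointwise and subtract its energy tube by tube, and we follow that scheme. Our estimate for a single tube uses the classical dispersive inequality for the free Schr\"odinger equation~\cite[Sec.~IX.7]{rs}, combined with support sizes as in the uncertainty principle of Donoho and Stark~\cite{ds}. What we add is the observation that this inequality, applied in the $d-1$ directions across a tube, replaces the whole analysis of the radial function in~\cite{es}.

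\textbf{Other separations.} Sines of quadratic forms have served as hard targets before. Daniely~\cite{daniely} used one on a product of spheres. Bortolotto \textit{et al.}~\cite{bgo} used $\sin(4\pi\sqrt d\,\|\x\|^2)$ under the Gaussian measure, with a proof by Hermite expansions, spherical moments, and counting zeros of polynomials. Both results restrict the size of the weights or of the individual units, which the theorem of~\cite{liao} does not. Safran~\cite{safran} and Zhu and Ren~\cite{zr} allow arbitrary weights, but their targets are piecewise linear and not radial. Zhu and Ren also report two research notes~\cite{notes} with unrestricted weights, one for radial targets under the Gaussian measure and one for the uniform measure on a ball. We know these notes only through~\cite{zr} and have not compared proofs with them. None of the results in this paragraph concerns the measure of~\cite{liao}.

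\section{Power of Heterogeneous Networks}

This section fixes the setting, states the main theorem and its two halves, and proves them from three short lemmas.

\textbf{Networks.} As in the theorem of~\cite{liao}, one-hidden-layer conventional and quadratic networks of width $k$ have the respective forms
\[
f_1(\x)=\sum_{j=1}^k a_j\sigma(\bw_j^\top\x+c_j),\qquad
f_2(\x)=\sum_{j=1}^k a_j\sigma(b_j\x^\top\x+c_j),
\]
with arbitrary real parameters. A heterogeneous network is a sum $f_3=f_1+f_2$.

\textbf{Preliminaries and assumptions.}
i) The activation $\sigma$ is measurable, and $|\sigma(t)|\le C(1+|t|^\alpha)$ for some $C,\alpha>0$.

ii) The constant $c_\sigma\ge1$ has the following meaning. If $H:\R\to\R$ is $L$-Lipschitz and constant outside $[-r,r]$ on each side, then for every $\delta>0$ some function $a+\sum_{j=1}^k a_j\sigma(b_jt+c_j)$ with $k\le c_\sigma rL/\delta$ is uniformly within $\delta$ of $H$. This is Assumption~1 of~\cite{es}, through which $c_\sigma$ enters~\cite{fan} and~\cite{liao}. For ReLU it follows from linear interpolation. Only the upper bounds use it.

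iii) We write $\hat p(\bom)=\int p(\x)e^{-2\pi i\x^\top\bom}d\x$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

iv) $B\subset\R^d$ is the closed ball of volume one centered at the origin, $R$ is its radius, and $\varphi=\widehat{\mathbf 1_B}$. The function $\varphi$ is real, radial and bounded, and $\|\varphi\|_2=1$. Thus $d\mu=\varphi^2d\x$ is a rotation-invariant probability measure, the one used in~\cite{liao}.

v) A \emph{ridge function} is $F(\bv^\top\x)$, where $\bv$ is a unit vector and $F:\R\to\R$ is measurable and polynomially bounded. Every conventional neuron is a ridge function, and so is $\gip$. The \emph{tube} along $\bv$ is $T_{\bv}=\operatorname{Span}\{\bv\}+B$.

vi) For $d\ge2$ we write $\x=(t,\y)$ and $\bom=(\xi,\bet)$ in $\R\times\R^{d-1}$. Then $T_{\be_1}=\R\times D$, where $D$ is the centered ball of radius $R$ in $\R^{d-1}$. We denote the volume of $D$ by $A$. If $q$ is bounded with compact support, Fubini's theorem gives, for every $t$,
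\begin{equation}\label{eq:slice}
\hat q(t,\cdot)=\widehat{q_t},\qquad\text{where}\quad q_t(\bet)=\int q(\xi,\bet)e^{-2\pi it\xi}d\xi .
\end{equation}
Taking $q=\mathbf 1_B$ shows that each slice $\varphi(t,\cdot)$ lies in $L_2(\R^{d-1})$ and that its Fourier transform vanishes outside $D$.

\begin{theorem}[Main]\label{thm:main}
Let $d\ge1$ and $g=\gip+\gr$, with the functions of~\eqref{eq:targets}.
\begin{enumerate}
\item If $f_1$ is a conventional network of width at most $2^d/160$, then $\E_{\x\sim\mu}(f_1-g)^2\ge1/8$.
\item If $f_2$ is a quadratic network of any width, then $\E_{\x\sim\mu}(f_2-g)^2\ge3/8$.
\item For each accuracy $\delta\in(0,1]$, some heterogeneous network $f_3$ with at most $C_1c_\sigma d+C_2c_\sigma$ neurons satisfies $\sup_{\R^d}|f_3-g|\le\delta$. Here $C_1=336\,\delta^{-1}\ln(4/\delta)$ and $C_2=3/\delta$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of~\cite{liao}. In the notation used there, $c_1=1/80$, $c_2=\ln2$, $\epsilon_2=1/8$, $\epsilon_1=3/8$, and $c_3,c_4$ are arbitrary. As in~\cite{liao}, $C_1$ and $C_2$ are universal once the accuracy is fixed.

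\textbf{The sketch of proof} (Table~\ref{tab:sketch}). We keep the outer reduction of~\cite{liao}. Each summand of $g$ is shown to be hard for one type of network and easy for the other. In each lower bound for $g$, the easy summand is then absorbed into the approximant.

\textbf{Remark 1.} The form of $f_2$ is the one for which the theorem is stated in~\cite{liao}. The more general quadratic neuron in the experiments of that paper includes both types above as special cases, so parts 2 and 3 cannot both hold for it at small $\delta$; see Remark~1 there. Our proof of part 2 applies to every even approximant, and so also covers neurons $\sigma(\x^\top\boldsymbol W\x+c)$ with arbitrary matrices $\boldsymbol W$.

\begin{table}[htbp]
\centering
\caption{The two halves of the proof.}
\label{tab:sketch}
\begin{tabular}{lllll}
\toprule
 & target & hard for & reason in \cite{liao,fan,es} & reason here\\
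\midrule
Theorem~\ref{thm:ip} & $\gip$ & quadratic & overlap of spheres with a tube & $\gip$ is odd\\
Theorem~\ref{thm:rad} & $\gr$ & conventional & random shells, Bessel asymptotics & inequality~\eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:ip}
Let $d\ge1$ and $\delta\in(0,1]$.
\begin{enumerate}
\item Every even measurable $f:\R^d\to\R$ satisfies $\E_{\x\sim\mu}(f-\gip)^2\ge3/8$.
\item A constant plus a conventional network of width at most $c_\sigma/\delta$ approximates $\gip$ uniformly within $\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rad}
Let $d\ge1$ and $\delta\in(0,1]$.
\begin{enumerate}
\item If $d\ge2$, every sum $f$ of $m$ ridge functions satisfies $\E_{\x\sim\mu}(f-\gr)^2\ge1/4-10\,m\,2^{-d}$.
\item A constant plus a quadratic network of width at most $168\,c_\sigma d\,\delta^{-1}\ln(2/\delta)$ approximates $\gr$ uniformly within $\delta$.
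\end{enumerate}
\end{theorem}

\textbf{The key idea of constructing $\gr$.} For $\operatorname{Re}z>0$, the Gaussian $\gamma_z(\y)=e^{-\pi z\|\y\|^2}$ on $\R^n$ has Fourier transform $z^{-n/2}\gamma_{1/z}$. Since $\operatorname{Re}(1/z)>0$, this has modulus at most $|z|^{-n/2}$. Hence, for $p\in L_2(\R^n)$ with $\hat p\in L_1(\R^n)$,
\begin{equation}\label{eq:key}
|\widehat{\gamma_zp}|=|\widehat{\gamma_z}*\hat p|\le|z|^{-n/2}\,\|\hat p\|_1\qquad\text{everywhere.}
\end{equation}
From now on we fix
\[
z=\frac1{10\pi d}-2i,\qquad\text{so that}\quad |z|\ge2\quad\text{and}\quad\gr=\operatorname{Im}\gamma_z=\frac{\gamma_z-\gamma_{\bar z}}{2i}.
\]
The real part of $z$ is small enough for $\gr$ to keep a constant norm under $\mu$. The imaginary part makes the factor in~\eqref{eq:key} exponentially small. Lemma~\ref{lem:ball} collects what we need about the ball. Lemma~\ref{lem:ridge} confines ridge functions to tubes, and Lemma~\ref{lem:tube} shows that a tube captures almost none of $\gr$.

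\begin{lemma}\label{lem:ball}
Let $\rho(\bh)=\widehat{\varphi^2}(\bh)=\E_{\x\sim\mu}\cos(2\pi\bh^\top\x)$. Then $\|\rho\|_1=1$ and $\rho(2\be_1)\le1/4$. If $d\ge2$, then also $\rho(\bh)\ge1-A\|\bh\|$ and $A^2\le5$.
\end{lemma}

\begin{proof}
We have $\rho=\mathbf 1_B*\mathbf 1_B$, so $\|\rho\|_1=1$ and $\rho(\bh)=\vol(B\cap(B+\bh))$. A chord of $B$ of length $\ell$ parallel to $\bh$ overlaps its shift by $\bh$ in length $\max\{\ell-\|\bh\|,0\}$. This is also the length left when a central segment of length $\|\bh\|$ is removed from the chord. After a rotation, therefore,
\[
\rho(\bh)=\vol\{\bom\in B:|\omega_1|>\|\bh\|/2\}.
\]
The removed slab has volume at most $A\|\bh\|$, which gives the lower bound. A ball of radius $\sqrt d/2$ contains a unit cube, so $R^2\le d/4$ and $\rho(2\be_1)\le\int_B\omega_1^2\,d\bom\le R^2/d\le1/4$.

Finally, the formula for the volume of a ball and the elementary bounds $\Gamma(s+\frac12)^2\le s\,\Gamma(s)^2$ and $\Gamma(s+1)\ge(s/e)^s$ give
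\[
A^2=\frac{\Gamma(\frac d2+1)^2}{\Gamma(\frac{d+1}2)^2}\cdot\Gamma\bigl(\tfrac d2+1\bigr)^{-2/d}
\le\frac{d+1}2\cdot\frac{2e}d\le\frac{3e}2<5.\qedhere
\]
\end{proof}

\begin{lemma}[after \cite{es}]\label{lem:ridge}
Let $d\ge2$, and let $f(\x)=\sum_{j=1}^mF_j(\bv_j^\top\x)$ be a sum of ridge functions with $f\varphi\in L_2$. Then $\widehat{f\varphi}=0$ almost everywhere outside $\bigcup_jT_{\bv_j}$.
\end{lemma}

\begin{proof}
The union is closed, so it suffices to show that $\int\widehat{f\varphi}\,\psi=0$ for every smooth $\psi$ with compact support disjoint from it. We have
\[
\int\widehat{f\varphi}\,\psi=\int f\varphi\,\hat\psi=\sum_{j=1}^m\int F_j(\bv_j^\top\x)\,\varphi(\x)\hat\psi(\x)\,d\x .
\]
Each integral converges absolutely, because $\hat\psi$ decays faster than any power. Fix $j$ and rotate so that $\bv_j=\be_1$. In the notation of~\eqref{eq:slice}, $\psi_t$ vanishes on $D$, while $(\mathbf 1_B)_t$ vanishes off $D$. As $\varphi$ is real, Plancherel's theorem gives $\int\varphi(t,\y)\hat\psi(t,\y)\,d\y=0$ for every $t$. Multiplying by $F_j(t)$ and integrating in $t$ shows that the $j$th term is zero.
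\end{proof}

\begin{lemma}\label{lem:tube}
For $d\ge2$ and every unit vector $\bv$, we have $\int_{T_{\bv}}|\widehat{\gr\varphi}|^2\le10\cdot2^{-d}$.
\end{lemma}

\begin{proof}
By rotation invariance, take $\bv=\be_1$. Let $u(t,\bet)$ be the Fourier transform of $(\gamma_z\varphi)(t,\y)$ in $\y$ alone. Apply~\eqref{eq:key} with $n=d-1$ and $p=\varphi(t,\cdot)$; the remaining factor $e^{-\pi zt^2}$ has modulus at most one. Since $\hat p$ vanishes outside $D$, Cauchy--Schwarz and Plancherel give
\[
|u(t,\bet)|^2\le2^{1-d}\,\|\hat p\|_1^2\le2^{1-d}A\,\|\varphi(t,\cdot)\|_2^2 .
\]
By Plancherel's theorem in the variable $t$,
\[
\int_D\int_\R|\widehat{\gamma_z\varphi}(\xi,\bet)|^2\,d\xi\,d\bet
=\int_D\int_\R|u(t,\bet)|^2\,dt\,d\bet
\le2^{1-d}A^2\|\varphi\|_2^2\le10\cdot2^{-d}.
\]
The same bound holds with $\bar z$ in place of $z$. It passes to $\gr=(\gamma_z-\gamma_{\bar z})/(2i)$ by the triangle inequality in $L_2(T_{\bv})$.
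\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
(1) The measure $\mu$ is symmetric, $f$ is even, and $\gip$ is odd. Averaging the integrand over $\pm\x$ gives $\E_\mu(f-\gip)^2=\E_\mu(f^2+\gip^2)$. Since $|\gip(\x)|\ge|\sin(2\pi x_1)|$, Lemma~\ref{lem:ball} yields
\[
\E_\mu\,\gip^2\ge\E_\mu\sin^2(2\pi x_1)=\frac{1-\rho(2\be_1)}2\ge\frac38 .
\]

(2) Apply assumption ii) to $H(t)=\max\{-1,\min\{1,t\}\}$, with $r=L=1$, and substitute $t=2\pi x_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
(1) We first bound the norm of $\gr$, using $2\gr^2=e^{-\|\x\|^2/(5d)}-\operatorname{Re}\gamma_{2z}$. The first term equals $\E_{\bh}\cos(2\pi\bh^\top\x)$, where $\bh$ is a centered Gaussian vector with covariance $I/(10\pi^2d)$. Since $\E\|\bh\|^2=1/(10\pi^2)$, Lemma~\ref{lem:ball} gives
\[
\E_\mu\,e^{-\|\x\|^2/(5d)}=\E_{\bh}\,\rho(\bh)\ge1-A\,\E\|\bh\|\ge1-\sqrt{\frac5{10\pi^2}}\ge\frac34 .
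\]
For the second term, \eqref{eq:key} at the origin, with parameter $2z$, $n=d$ and $p=\varphi^2$, gives $|\E_\mu\gamma_{2z}|\le4^{-d/2}\|\rho\|_1\le1/4$. Hence $\E_\mu\,\gr^2\ge1/4$.

If $f\varphi\notin L_2$, the error is infinite. Otherwise, let $T$ be the union of the $m$ tubes of $f$. By Plancherel's theorem and Lemmas~\ref{lem:ridge} and~\ref{lem:tube},
\[
\E_\mu(f-\gr)^2=\|\widehat{f\varphi}-\widehat{\gr\varphi}\|_2^2
\ge\int_{\R^d\setminus T}|\widehat{\gr\varphi}|^2
=\E_\mu\,\gr^2-\int_T|\widehat{\gr\varphi}|^2
\ge\frac14-10\,m\,2^{-d}.
\]

(2) Let $N=\lceil10d\ln(2/\delta)\rceil\le12d\ln(2/\delta)$. Put $H(t)=e^{-t/(10d)}\sin(2\pi t)$ on $[0,N]$ and $H=0$ elsewhere. Since $N$ is an integer, $H$ is continuous, and it is $7$-Lipschitz. Moreover, $|H(\x^\top\x)-\gr(\x)|\le e^{-N/(10d)}\le\delta/2$ for all $\x$. By assumption ii), a constant and at most $14c_\sigma N/\delta$ neurons approximate $H$ within $\delta/2$. Substitute $t=\x^\top\x$.
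\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $f_2-\gr$ is even, so Theorem~\ref{thm:ip} gives part 2.

For part 1, let $f_1$ have width $k\le2^d/160$. If $k=0$, then $f_1=0$ and part 2 applies. Otherwise $d\ge2$, and $f_1-\gip$ is a sum of $k+1\le2k$ ridge functions. By Theorem~\ref{thm:rad},
\[
\E_\mu(f_1-g)^2=\E_\mu\bigl((f_1-\gip)-\gr\bigr)^2\ge\frac14-20\,k\,2^{-d}\ge\frac18 .
\]

For part 3, add the approximants of Theorems~\ref{thm:ip} and~\ref{thm:rad}, each at accuracy $\delta/2$. Their constant terms together cost one neuron with zero weights, since assumption ii) forces $\sigma\not\equiv0$. The total number of neurons is at most $C_1c_\sigma d+2c_\sigma/\delta+1\le C_1c_\sigma d+C_2c_\sigma$.
\end{proof}

\textbf{Remark 2.} The frequency can be raised. Replace $\sin(2\pi\|\x\|^2)$ in~\eqref{eq:targets} by $\sin(\pi\lambda\|\x\|^2)$, with an integer $\lambda\ge2$. Then $|z|\ge\lambda$, so the bound in Lemma~\ref{lem:tube} becomes $5\lambda^{1-d}$, and part 1 holds up to width $\lambda^{d-1}/80$. The Lipschitz bound for the radial profile, and with it $C_1$, is multiplied by $\lambda/2$. For $\lambda$ of order $d^{2.75}$, the heterogeneous network has the size $O(d^{3.75})$ allowed in~\cite{liao}, while a conventional network needs $d^{\Omega(d)}$ neurons.

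\section{Conclusions}

We have proved the separation between heterogeneous and homogeneous one-hidden-layer networks for an explicit target, in every dimension and with unrestricted weights. Parity excludes quadratic networks, and the Fourier transform of a complex Gaussian excludes conventional ones. Like the original theorem, the result concerns a single hidden layer and makes no claim about deeper networks or about training.

\begin{thebibliography}{11}

\bibitem{liao}
J.-X. Liao, B.-J. Hou, H.-C. Dong, H. Zhang, X. Zhang, J. Sun, S. Zhang, and F.-L. Fan, ``Quadratic neuron-empowered heterogeneous autoencoder for unsupervised anomaly detection,'' arXiv:2204.01707, 2022.

\bibitem{fan}
F. Fan, J. Xiong, and G. Wang, ``Universal approximation with quadratic deep networks,'' \textit{Neural Networks}, vol.~124, 2020; arXiv:1808.00098.

\bibitem{es}
R. Eldan and O. Shamir, ``The power of depth for feedforward neural networks,'' in \textit{Conference on Learning Theory}, PMLR 49, 2016, pp.~907--940.

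\bibitem{venturi}
L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, ``Depth separation beyond radial functions,'' \textit{Journal of Machine Learning Research}, vol.~23, no.~122, pp.~1--56, 2022.

\bibitem{rs}
M. Reed and B. Simon, \textit{Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness}. Academic Press, 1975.

\bibitem{ds}
D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \textit{SIAM Journal on Applied Mathematics}, vol.~49, no.~3, pp.~906--931, 1989.

\bibitem{daniely}
A. Daniely, ``Depth separation for neural networks,'' in \textit{Conference on Learning Theory}, PMLR 65, 2017, pp.~690--696.

\bibitem{bgo}
C. Bortolotto, F. Ganacim, and R. I. Oliveira, ``Depth separation for neural networks under Gaussian measure,'' arXiv:2610.28800, 2026.

\bibitem{safran}
I. Safran, ``Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks,'' arXiv:2608.23877, 2026.

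\bibitem{zr}
Z. Zhu and J. Ren, ``Depth separation and sharp approximation bounds under product distributions,'' arXiv:2612.41251.

\bibitem{notes}
SOTA Project, ``Sums of ridge functions and radial functions under the Gaussian measure'' and ``Depth two and depth three on a ball of polynomial radius,'' Continuable Intelligence, research notes, 2026, as cited in~\cite{zr}.

\end{thebibliography}

\end{document}
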